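# Quasi-analytic decay of the window is the threshold for bandlimited phase retrieval from finitely many frequency bins

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the Gaussian window, short-time Fourier transform magnitudes sampled at twice the Nyquist rate in two frequency bins determine every bandlimited signal up to global phase. We determine how much decay of the window a result of this kind requires. Consider windows $g$ bounded by a multiple of $e^{-W(|t|)}$, where $W$ is a concave weight satisfying standard regularity conditions. If $\int_1^\infty W(t)t^{-2}\,dt$ diverges, then almost every choice of five bins suffices for each non-zero window. Any two bins suffice if, in addition, $\hat g$ has no zeros and $(\log|\hat g|)''<0$. If the integral converges, we construct a Schwartz window with this decay and both additional properties, arbitrarily close to the Gaussian, for which no finite set of bins suffices at any bandwidth or sampling rate.

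**Keywords:** Phase retrieval, short-time Fourier transform, Paley–Wiener space, logarithmic integral, quasi-analyticity

**MSC Classification:** 94A12, 42A38, 30D15, 26E10

## 1 Introduction

### 1.1 Foreword: fourfold redundancy and the Gaussian window

Recovering every vector in $\mathbb C^n$ from magnitudes of linear measurements takes $(4+o(1))n$ measurements [2, 3]. Wellershoff [1] showed that the same redundancy is enough in an infinite-dimensional problem.

To state his result, write $\hat f(\xi)=\int f(t)e^{-2\pi it\xi}\,dt$ and let $\mathrm{PW}^2_B$ be the space of $f\in L^2(\mathbb R)$ with $\operatorname{supp}\hat f\subset[-B,B]$, regarded as entire functions. The *short-time Fourier transform* with window $g$ is

$$\mathcal V_gf(x,\omega):=\int_{\mathbb R}f(t)\overline{g(t-x)}e^{-2\pi it\omega}\,dt .$$

We write $f_1\sim f_2$ if $f_1=cf_2$ with $|c|=1$. A set $\Omega\subset\mathbb R$ of frequency bins *suffices for* $(g,B)$ if, for all $f_1,f_2\in\mathrm{PW}^2_B$,

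$$|\mathcal V_gf_1|=|\mathcal V_gf_2|\ \text{ on }\ \tfrac1{4B}\mathbb Z\times\Omega\quad\Longrightarrow\quad f_1\sim f_2 .$$

Each bin is sampled at twice the Nyquist rate, so the redundancy is $2|\Omega|$. Let $\phi(t):=2^{1/4}e^{-\pi t^2}$.

**Theorem 1** (Cf. Theorem 8 in [1]) *Any two distinct bins suffice for $(\phi,B)$, for every $B>0$.*

The proof uses the exact form of the Gaussian, which turns the two bins into the values of one entire function on two parallel lines. In finite dimensions, uniqueness persists under small perturbations of the measurement vectors. Since no physical window is exactly Gaussian, one would like the same to hold here.

**Question 1** Does Theorem 1 survive small perturbations of the window? More generally, how well localised must a window be for finitely many bins to suffice?

### 1.2 Other windows: earlier work and the present contribution

Theorem 1 builds on results for real signals [4] and for infinitely many bins [5]. Arguments with parallel lines also apply to Cauchy wavelets [6] and to wavelet measurements that reduce to Gaussian ones [7].

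Grohs, Liehr and Shafkulovska [8] obtained sampling theorems for many other windows, including Hermite functions and, in our setting, all compactly supported windows. They rely on completeness of translates and hence on infinitely many bins. For polynomial multiples of the Gaussian, uniformly discrete sets spread over the whole plane give uniqueness in $L^2(\mathbb R)$ [9].

We answer Question 1 in terms of decay. A *weight* is a continuous, increasing, concave function $W:[0,\infty)\to[0,\infty)$ such that $W(0)=0$, $W(t)/\log t\to\infty$ as $t\to\infty$, and $s\mapsto W(e^s)$ is convex. Conditions of this type are customary for ultradifferentiable functions [10]. Every weight is subadditive. We set

$$I(W):=\int_1^\infty\frac{W(t)}{t^2}\,dt,\qquad \|g\|_W:=\operatorname*{ess\,sup}_{t\in\mathbb R}|g(t)|e^{W(|t|)} .$$

**Theorem 2** (Main result; cf. Theorems 10 and 11) *Let $W$ be a weight.*

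*(a) Suppose that $I(W)=\infty$ and $0<\|g\|_W<\infty$. Then almost every choice of five bins suffices for $(g,B)$ for all $B>0$. Any two distinct bins suffice if*

$$\hat g\ \text{has no real zeros and}\ (\log|\hat g|)''<0\ \text{on }\mathbb R. \tag{1}$$

*(b) Suppose that $I(W)<\infty$ and let $\eta>0$. Then there is a real Schwartz window $g$ satisfying (1) and $\|g-\phi\|_W\le\eta$ with the following property. For every $B>0$ and every finite $\Omega\subset\mathbb R$, there are $f_1\not\sim f_2$ in $\mathrm{PW}^2_B$ with*

$$|\mathcal V_gf_1|=|\mathcal V_gf_2|\quad\text{on }\mathbb R\times\Omega .$$

**Corollary 3** *For a weight $W$, the following are equivalent.*

1. *$I(W)=\infty$.*
2. *Whenever $0<\|g\|_W<\infty$ and $B>0$, some finite set of bins suffices for $(g,B)$.*
3. *For all $B>0$ and $\omega_0\ne\omega_1$, there is $\eta>0$ such that $\{\omega_0,\omega_1\}$ suffices for $(g,B)$ whenever $\|g-\phi\|_W\le\eta$.*

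Thus fourfold redundancy survives small perturbations that decay like $e^{-|t|/\log|t|}$. For any $\delta>0$, an arbitrarily small perturbation that decays like $e^{-|t|/(\log|t|)^{1+\delta}}$ can defeat every finite set of bins at once.

Part (a) covers all bounded, compactly supported, non-zero windows, and its two-bin statement covers the hyperbolic secant. In part (b), the whole spectrogram still determines every bandlimited signal, by (1) and Theorem 1.13 in [8]. The threshold concerns decay classes, and we make no claim that every slowly decaying window fails. Nor do we claim that the number five is optimal.

The closest analogue we know of concerns weighted Radon transforms. These satisfy a support theorem for positive analytic weights [11] but can be non-injective for positive smooth ones [12].

Our proof of (a) refines the half-plane asymptotics behind Titchmarsh's convolution theorem (see [13]) and ends with a parameter count in the spirit of Sontag [14]. The proof of (b) removes errors by corrections at increasing scales, an idea going back to Nash [15], and uses the sinc products of Ingham [16].

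## 2 Preliminaries

Throughout, $W$ is a weight and $V:=W/2$.

### 2.1 Frequency bins as filters

For $g\in L^1(\mathbb R)\cap L^2(\mathbb R)$ and $f\in\mathrm{PW}_B^2$, put

$$k_\omega(t):=\overline{g(t)}e^{-2\pi i\omega t},\qquad T_\omega f(z):=\int_{\mathbb R}f(z+t)k_\omega(t)\,dt .$$

Then $|\mathcal V_gf(x,\omega)|=|T_\omega f(x)|$, and $T_\omega$ is the Fourier multiplier with symbol $\overline{\hat g(\cdot-\omega)}$.

Write $f^*(z):=\overline{f(\bar z)}$. The product $T_\omega f\cdot(T_\omega f)^*$ lies in $\mathrm{PW}^2_{2B}$ and is therefore determined by its values on $\frac1{4B}\mathbb Z$. Hence $f_1$ and $f_2$ have the same magnitudes on $\frac1{4B}\mathbb Z\times\Omega$ if and only if $H(s,t):=f_1(s)f_1^*(t)-f_2(s)f_2^*(t)$ satisfies

$$\iint_{\mathbb R^2}H(z+s,z+t)\,k_\omega(s)\overline{k_\omega(t)}\,ds\,dt=0,\qquad z\in\mathbb C,\ \omega\in\Omega. \tag{2}$$

Let $\mathcal A$ consist of the Fourier transforms of all $\kappa$ with $\int(1+|t|)^ne^{V(|t|)}|\kappa(t)|\,dt<\infty$ for every $n$. By subadditivity, $\mathcal A$ is an algebra. It is closed under translation, reflection, conjugation and differentiation, and it contains $\hat g$ if $\|g\|_W<\infty$.

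**Lemma 4** *If $I(W)=\infty$, then every zero of a non-zero $\Phi\in\mathcal A$ has finite order.*

*Proof* We have $|\Phi^{(n)}|\le C(2\pi)^nM_n$ for the log-convex sequence $M_n:=\sup_{t\ge0}t^ne^{-V(t)}$. By the Denjoy–Carleman theorem (Theorem 19.11 in [17]), it is enough to show that

$$\int_1^\infty r^{-2}\log\sup_n(r^n/M_n)\,dr=\infty.$$

Given $r\ge1$, convexity provides $\sigma\ge0$ with $t^\sigma e^{-V(t)}\le r^\sigma e^{-V(r)}$ for all $t>0$. For $n=\lfloor\sigma\rfloor$, this gives $M_n\le e^{V(1)}r^\sigma e^{-V(r)}$. Thus $r^n/M_n\ge e^{V(r)-V(1)}/r$, and the integral diverges. □

### 2.2 Translates of bandlimited functions in the upper half-plane

Write $z=x+iy$, let $\mathbb C_+$ be the upper half-plane and let $dA$ denote area measure. We use two classical facts.

The first is the canonical factorisation (see [13]). If $Q\not\equiv0$ is entire and $|Q|\le1$ on $\mathbb C_+$, then there is $\tau_Q\ge0$ such that

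$$\log|Q(z)|=-\tau_Qy+\frac y\pi\int_{\mathbb R}\frac{\log|Q(s)|}{|z-s|^2}\,ds-\sum_a\log\Big|\frac{z-\bar a}{z-a}\Big|,\qquad z\in\mathbb C_+. \tag{3}$$

Here $a$ runs through the zeros in $\mathbb C_+$ with multiplicity. The measure

$$\lambda_Q:=\tfrac1\pi\big|\log|Q(s)|\big|\,ds+\sum_a2\operatorname{Im}a\ \delta_a$$

satisfies $\int(1+|a|)^{-2}d\lambda_Q(a)<\infty$. If $Q$ has spectrum in $[0,b]$, then $\tau_Q\le2\pi b$, by Liouville's theorem applied to $Qe^{-2\pi ibz}$.

The second fact goes back to Ahlfors [18]. If $u\le0$ is subharmonic in $\mathbb C_+$, then

$$r\mapsto\frac1r\int_0^\pi u(re^{i\theta})\sin\theta\,d\theta\quad\text{is non-decreasing}. \tag{4}$$

Now fix finitely many functions $Q$ as above, let $\lambda$ be the sum of their measures, and define

$$\gamma(z):=\int\frac{y\,d\lambda(a)}{|z-a||z-\bar a|^2},\qquad \Gamma:=\{z:\ |z|\ge2,\ y\ge|z|/2\}.$$

We write $[u]_{z,r}$ for the mean of $u$ over the disc with centre $z$ and radius $r$.

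**Lemma 5** *For each of these $Q$, with $v:=\log|Q|$, the following hold in $\mathbb C_+$.*

1. *$|\partial_xv|\le2\gamma$ away from the zeros of $Q$.*
2. *If $r\le y/2$ and $Q(z)\neq0$, then $[\gamma]_{z,r}\le C\gamma(z)$ and $[v]_{z,r}\le v(z)+Cr\gamma(z)$.*
3. *$\int_{|z|\ge1}\gamma(z)\,y|z|^{-3}\,dA<\infty$.*
4. *If $z_n\in\Gamma$, $|z_n|\to\infty$ and $\gamma(z_n)\to0$, then $-v(z_n)\le(\tau_Q+1)|z_n|$ for large $n$. Moreover, $Q(z_n+t)/Q(z_n)\to e^{i\tau_Qt}$ locally uniformly in $t\in\mathbb R$.*

*Proof* 1. Differentiating (3) gives

$$\frac{Q'(z)}{Q(z)}=i\tau_Q+i\int\frac{d\lambda_Q(a)}{(z-a)(z-\bar a)}. \tag{5}$$

Take real parts and use $|\operatorname{Im}[(z-a)(z-\bar a)]|=2y|x-\operatorname{Re}a|\le2y|z-a|$.

2. On the disc, $\operatorname{Im}\zeta$ and $|\zeta-\bar a|$ are comparable to their values at the centre, and the mean of $|\zeta-a|^{-1}$ is at most $4|z-a|^{-1}$. This proves the first bound.

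A zero $a$ with $|z-a|\le y/2$ has mass $2\operatorname{Im}a\ge y$ and satisfies $|z-\bar a|\le5y/2$. Therefore

$$\sum_{|z-a|\le y/2}|z-a|^{-1}\le7\gamma(z). \tag{6}$$

By Jensen's formula, $[v]_{z,r}-v(z)\le\sum_{|z-a|<r}\log(r/|z-a|)\le7r\gamma(z)$.

3. For fixed $a$, we must integrate $y^2|z-a|^{-1}|z-\bar a|^{-2}|z|^{-3}$. Where $|z|\ge\max(1,|a|/2)$, this is at most $|z-a|^{-1}|z|^{-3}$. Where $1\le|z|<|a|/2$, it is at most $8|a|^{-3}|z|^{-1}$. Both regions contribute $O((1+|a|)^{-2})$, which is $\lambda$-integrable.

4. Put $\gamma_1(z):=\int|z-a|^{-1}|z-\bar a|^{-1}d\lambda(a)$. For $z\in\Gamma$,

$$\gamma_1(z)\le10\gamma(z)+2\int_{|a|>4|z|}|a|^{-2}\,d\lambda(a),$$

so $\gamma_1(z_n)\to0$. Equation (3) and the inequality $\log s\le s-1$ give $-v\le y(\tau_Q+2\gamma_1)$, which proves the first claim.

By (6), the distance from $z_n$ to $\operatorname{supp}\lambda$ tends to infinity. Hence $\gamma_1(z_n+t)\le4\gamma_1(z_n)$ for bounded $t$ and large $n$. The second claim follows by integrating (5). □

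For $\xi_1,\xi_2\in\mathbb R$, let $\mathcal E(\xi_1,\xi_2)$ be the span of $e^{2\pi i\xi_1t}$ and $e^{2\pi i\xi_2t}$. If $\xi_1=\xi_2$, the second function is replaced by $te^{2\pi i\xi_1t}$.

The next result shows that any two-dimensional space of bandlimited functions degenerates to such a space under suitable complex translations. Its main content is the majorant, which will let us pass to the limit in (2).

**Proposition 6** *Let $I(W)=\infty$ and let $f_1,f_2\in\mathrm{PW}^2_B$ be linearly independent. Then there are points $z_n\in\mathbb C_+$ and bases $(e_{1,n},e_{2,n})$ of $\operatorname{span}\{f_1(z_n+\cdot),f_2(z_n+\cdot)\}$ such that*

$$|e_{j,n}(t)|\le(1+|t|)e^{V(|t|)},\qquad t\in\mathbb R.$$

*These bases converge pointwise on $\mathbb R$ to a basis of some $\mathcal E(\xi_1,\xi_2)$ with $\xi_1,\xi_2\in[-3B,3B]$. One sequence $(z_n)$ can be chosen to serve both $(f_1,f_2)$ and $(f_1^*,f_2^*)$.*

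*Proof* *Step 1: two families of functions.* Put $Q_j(z):=c\,e^{2\pi iBz}f_j(z)$. For real $t\ne0$, let

$$D_t(z):=\frac{Q_1(z)Q_2(z+t)-Q_2(z)Q_1(z+t)}t,\qquad D_0:=Q_1Q_2'-Q_2Q_1'\not\equiv0 .$$

The functions $Q_j$ and $Q_j'$ are bounded on $\mathbb C_+$. For small $c>0$, we thus have $|Q_1|\le1$ and $|D_t|\le1$ there for all $t$. Form $\gamma$ from $Q_1$, $D_0$ and the two corresponding functions for $(f_1^*,f_2^*)$.

If $Q_1$ has no zero between $z$ and $z+t$, then integrating $(Q_2/Q_1)'$ gives

$$D_t(z)=\frac1t\int_0^tD_0(z+s)\frac{Q_1(z)Q_1(z+t)}{Q_1(z+s)^2}\,ds. \tag{7}$$

Let $F_t$ stand for $Q_1(\cdot+t)$, for $D_t$, or for one of their two starred counterparts. Put

$$v:=\log|F_0|,\qquad u_T:=\sup_{|t|\le T}\log|F_t|,\qquad \Theta:=\sup_{T>0}\frac{u_T-v}T .$$

Each $u_T$ is subharmonic, and $v\le u_T\le0$. By (7) and part 1 of Lemma 5,

$$u_T(z)\le v(z)+2\int_{-T}^T\gamma(z+s)\,ds\quad\text{for almost every }z\in\mathbb C_+. \tag{8}$$

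*Step 2: an integral bound.* We claim that

$$\int_\Gamma(\Theta+\gamma)\,|z|^{-2}\,dA<\infty. \tag{9}$$

For $\gamma$, this follows from part 3 of Lemma 5. If $T\le y/4$, the sub-mean value inequality, (8) and part 2 of Lemma 5 give

$$u_T(z)\le[v]_{z,T}+16T[\gamma]_{z,2T}\le v(z)+CT\gamma(z).$$

To treat larger $T$, define for $j\geq0$

$$A_j:=\{z\in\mathbb C_+:2^j\le|z|<2^{j+1}\},\qquad \mathcal M_j[u]:=\int_{A_j}u\,y|z|^{-4}\,dA .$$

Let $z\in\Gamma\cap A_j$ and $T>y/4$. The least $i\ge j$ with $T\le2^{i-1}$ satisfies $T\ge2^{i-3}$. Hence

$$\Theta(z)\le C\gamma(z)+8\sum_{i\ge j}2^{-i}(u_{2^{i-1}}-v)(z).$$

All terms are non-negative, so (9) will follow from

$$\sum_{j\ge1}\sum_{i\ge j}2^{j-i}\mathcal M_j[u_{2^{i-1}}-v]<\infty. \tag{10}$$

By (4), $\mathcal M_j[u]$ is non-decreasing in $j$ for every subharmonic $u\le0$. Therefore

$$\mathcal M_j[u_{2^{i-1}}-v]\le\mathcal M_i[u_{2^{i-1}}-v]+\big(\mathcal M_i[v]-\mathcal M_j[v]\big).$$

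By (8), the first term on the right is at most $C\int_{A_{i-1}\cup A_i\cup A_{i+1}}\gamma\,y|z|^{-3}\,dA$, which is summable in $i$. The sequence $\mathcal M_j[v]$ is finite, non-positive and non-decreasing. The second term thus contributes at most $|\mathcal M_1[v]|\sum_{l\ge0}l2^{-l}$ to (10). This proves (9).

*Step 3: choice of the points.* Let $C_0$ be one plus the largest of the four numbers $\tau_{F_0}$, and put $R(r):=V^{-1}(C_0r)$. By Fubini's theorem,

$$\int_\Gamma\frac{|z|}{R(|z|)}\,\frac{dA}{|z|^2}=\frac{2\pi}3\int_2^\infty\frac{dr}{R(r)}=\frac{2\pi}3\int_{R(2)}^\infty\Big(\frac{V(t)}{C_0}-2\Big)\frac{dt}{t^2}=\infty .$$

Comparing with (9), we find $z_n\in\Gamma$ with $|z_n|\to\infty$ at which $\gamma$ and all four functions $\Theta$ are $o(|z_n|/R_n)$, where $R_n:=R(|z_n|)$.

By concavity, $C_0|z_n|/R_n=V(R_n)/R_n$ is bounded. Hence $\gamma(z_n)\to0$, and part 4 of Lemma 5 applies. For large $n$ and $|t|\le R_n$, concavity also gives

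$$\log\Big|\frac{F_t(z_n)}{F_0(z_n)}\Big|\le\Theta(z_n)|t|\le\frac{V(R_n)}{R_n}|t|\le V(|t|).$$

For $|t|>R_n$, the left-hand side is at most $-v(z_n)\le C_0|z_n|\le V(|t|)$.

*Step 4: the bases.* After discarding finitely many $n$, the functions

$$e_{1,n}(t):=e^{-2\pi iBt}\frac{Q_1(z_n+t)}{Q_1(z_n)},\qquad e_{2,n}(t):=e^{-2\pi iBt}\frac{tD_t(z_n)}{D_0(z_n)}$$

obey the required bound. They lie in the required span, and they are independent because $e_{1,n}(0)=e_{2,n}'(0)=1$ and $e_{2,n}(0)=0$. By (7) and part 4 of Lemma 5, they converge to

$$e^{2\pi i\xi_1t}\qquad\text{and}\qquad e^{2\pi i\xi_1t}\int_0^te^{2\pi i(\xi_2-\xi_1)s}\,ds,$$

where $\xi_1=\tau_{Q_1}/(2\pi)-B$ and $\xi_2=(\tau_{D_0}-\tau_{Q_1})/(2\pi)-B$. Since $0\le\tau_{Q_1}\le4\pi B$ and $0\le\tau_{D_0}\le8\pi B$, both frequencies lie in $[-3B,3B]$. The starred pair is treated in the same way. □

### 2.3 A Gaussian followed by faint echoes

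Fix $q:=10^8$. The window in Theorem 2(b) will be a Gaussian followed by small bumps at times $N_k\approx q^k$. We first choose these delays so that they distinguish the elements of every finite set of bins.

**Lemma 7** *There are $N_k\in[q^k,q^k+1]$, $k\ge1$, with the following property. Let $\omega_1,\dots,\omega_J$ be any distinct real numbers, and put $L:=7J^2$ and $c_k:=(e^{-2\pi iN_k\omega_j})_{j=1}^J$. For all large $n$, the $J\times L$ matrix with columns $c_{n+1},\dots,c_{n+L}$ has a right inverse of norm at most $q^n$.*

*Proof* Choose the $N_k$ independently and uniformly in their intervals. It suffices to prove that the property holds almost surely for fixed $J$ and all tuples $\omega$ in a fixed compact set $\mathcal K$ of tuples with distinct entries. The case $J=1$ is trivial.

For $\omega\in\mathcal K$ and a unit vector $a\in\mathbb C^J$, let $P(t):=\sum_ja_je^{-2\pi i\omega_jt}$. By compactness and translation invariance of this family, $\sup_I|P|\ge c>0$ on every unit interval $I$. The Turán–Nazarov inequality [19] states that

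$$\sup_I|P|\le(C/|E|)^{J-1}\sup_E|P|$$

for every $E\subset I$ of positive measure. Thus $|P(N_k)|\le2q^{-n}$ has probability $O(q^{-n/J})$.

For $n<k\le n+L$, the value $P(N_k)$ is $O(q^n)$-Lipschitz in $(\omega,a)$. A net of $O(q^{6Jn})$ pairs therefore approximates all these values within $q^{-n}$. Consequently, the probability that some pair satisfies $|P(N_k)|\le q^{-n}$ for all such $k$ is

$$O(q^{6Jn}q^{-nL/J})=O(q^{-Jn}).$$

By the Borel–Cantelli lemma, the $J$ singular values of the matrix are almost surely at least $q^{-n}$ for all large $n$ and all $\omega\in\mathcal K$. □

Fix such delays and assume for the rest of this subsection that $I(W)<\infty$. The integers

$$w_k:=\sum_{i=0}^kq^{(k-i)/2}\lceil W(q^{i+2})\rceil$$

satisfy

$$w_k\ge\max\{W(q^{k+2}),q^{k/2}\},\qquad \sqrt q\,w_k\le w_{k+1}\le2q\,w_k,\qquad \sum_kw_kq^{-k}<\infty. \tag{11}$$

Choose positive integers $m_k$ with $m_k/w_k\to\infty$ and $\sum_km_kq^{-k}<\infty$. With $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, set

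$$\Pi_n(t):=\prod_{k\ge n}\operatorname{sinc}(t/N_k)^{m_k}.$$

This is the Fourier transform of a probability measure supported in $\{|\xi|\le\sum_{k\ge n}m_k/(2N_k)\}$. As $n\to\infty$, its bandwidth tends to zero and $\Pi_n\to1$ pointwise.

**Lemma 8** *For every $\eta>0$, there are a real Schwartz window $g$ satisfying (1) and $\|g-\phi\|_W\le\eta$, and numbers $\epsilon_k=\epsilon e^{-2w_k}$ with $\epsilon>0$, such that the following holds. Given $B>0$ and distinct $\omega_1,\dots,\omega_J$, there is a finite $\mathbb C^J$-valued measure*

$$\mu=\kappa(t)\,dt+\sum_{k\ge k_1}\epsilon_kc_k\delta_{N_k}$$

*with $(T_{\omega_j}f(x))_{j=1}^J=\int f(x+t)\,d\mu(t)$ for all $f\in\mathrm{PW}_B^2$. For every $A>0$,*

$$\int_{|t|>N_{k-1}}|\kappa(t)|\,dt\le e^{-Aw_k}\quad\text{for all large }k. \tag{12}$$

*Proof* Take $n$ such that $\Pi_n$ has bandwidth at most one, and let $\psi(t):=4\operatorname{sinc}(4t)\Pi_n(t)$. This is a real, even Schwartz function with $\hat\psi=1$ on $[-1,1]$ and $\operatorname{supp}\hat\psi\subset[-3,3]$.

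For $k\geq n$ we have $|\psi(t)|\le4(N_k/(\pi|t|))^{m_k}$. By (11), it follows that $\|\psi\|_W<\infty$ and that $\int_{|t|>N_k}|\psi|\le e^{-m_k}$ for large $k$. Define

$$g(t):=\phi(t)+\sum_{k\ge1}\epsilon_k\,k\,\psi(k(t-N_k)),$$

so that

$$\hat g(\xi)=\phi(\xi)+\sum_{k\ge1}\epsilon_k\hat\psi(\xi/k)e^{-2\pi iN_k\xi}.$$

Since $w_k\ge q^{k/2}$, the series converge in the Schwartz space. Subadditivity gives

$$\|g-\phi\|_W\le\|\psi\|_W\sum_kk\epsilon_ke^{W(N_k)}=O(\epsilon).$$

The function $\hat g/\phi-1$ and its first two derivatives are bounded by $C\sum_k\epsilon_kk^2N_k^2e^{9\pi k^2}=O(\epsilon)$. As $(\log\phi)''=-2\pi$, condition (1) holds for small $\epsilon$.

Let $k_1\ge B+\max_j|\omega_j|$. For $k\ge k_1$, we have $\hat\psi((\xi-\omega_j)/k)=1$ on $[-B,B]$. The $k$th echo thus contributes exactly $\epsilon_ke^{-2\pi iN_k\omega_j}f(x+N_k)$ to $T_{\omega_j}f(x)$.

The Gaussian and the finitely many remaining echoes make up $\kappa$. The integral in (12) is therefore $O(e^{-N_{k-1}^2}+e^{-m_{k-2}})$, and (12) follows from (11). □

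### 2.4 Polynomials that repeat themselves

We also need real polynomials $\alpha_k$ that resemble their predecessor near $0$, repeat it near $-N_k$, and are almost constant near $N_k$.

**Lemma 9** *Let $(d_k)_{k\ge n_0}$ be positive integers with $d_{k+1}\ge\sqrt q\,d_k$, and let $\sigma_k\in\{0,1\}$. Put*

$$\rho_k(x):=(100|x|/N_k)^{d_k}(1+|x|/N_k)^{4d_k}.$$

*There are real polynomials $\alpha_k$ with $\alpha_{n_0}=0$ such that, for $k>n_0$ and $x\in\mathbb R$,*

$$|\alpha_k(x)|\le(3+3|x|/N_k)^{5d_k}, \tag{13}$$

$$\max\big\{|\alpha_k(x-N_k)-\alpha_{k-1}(x)|,\ |\alpha_k(x)-\alpha_{k-1}(x)|,\ |\alpha_k(x+N_k)-\sigma_k|\big\}\le\rho_k(x). \tag{14}$$

*They converge locally uniformly on $\mathbb R$ to a function $\alpha$ with $|\alpha(N_k)-\sigma_k|<\frac12$ for $k>n_0$.*

*Proof* The polynomial

$$S_d(y):=\sum_{i=d}^{2d-1}\binom{2d-1}iy^i(1-y)^{2d-1-i}$$

satisfies $S_d(y)+S_d(1-y)=1$ and $|S_d(y)|\le4^d|y|^d(1+|y|)^d$.

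Let $p_{-1},p_0,p_1$ be the Lagrange quadratics for the nodes $-1,0,1$. For nodes $s,s'$, we have $|p_s(s'+y)-\delta_{ss'}|\le2|y|(1+|y|)$. Hence $\chi_s:=S_{d_k}\circ p_s$ satisfies

$$|\chi_s(s'+y)-\delta_{ss'}|\le16^{d_k}|y|^{d_k}(1+|y|)^{3d_k}. \tag{15}$$

With $y=x/N_k$, define

$$\alpha_k(x):=\chi_{-1}(y)\,\alpha_{k-1}(x+N_k)+\chi_0(y)\,\alpha_{k-1}(x)+\chi_1(y)\,\sigma_k .$$

If (13) holds for $k-1$, then for $|s|\le2$,

$$|\alpha_{k-1}(x+sN_k)|\le\big(18q(1+|y|)\big)^{5d_k/\sqrt q}\le2^{d_k}(1+|y|)^{d_k}.$$

Together with (15), this gives (14). It also gives $|\alpha_k(x)|\le6\cdot32^{d_k}(1+|y|)^{5d_k}$, which implies (13).

Finally, $\alpha_k(N_k)=\sigma_k$, and $\rho_l\le10^{-4d_l}$ on $[-N_{l-1},N_{l-1}]$. Summing over $l$ proves the last assertion. □

## 3 The main result

### 3.1 Uniqueness when the integral diverges

**Theorem 10** (Main result, first part; cf. Theorem 2(a)) *Let $W$ be a weight with $I(W)=\infty$, and let $0<\|g\|_W<\infty$.*

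1. *For almost every $(\omega_0,\dots,\omega_4)\in\mathbb R^5$, these five bins suffice for $(g,B)$ for all $B>0$.*
2. *Two bins $\omega_0,\omega_1$ suffice for $(g,B)$ if, on $[-3B,3B]$, the functions $\hat g(\cdot-\omega_0)$ and $\hat g(\cdot-\omega_1)$ have no zeros and*
$$\Lambda(\xi):=\log\Big|\frac{\hat g(\xi-\omega_1)}{\hat g(\xi-\omega_0)}\Big|$$
*has no critical point. Under (1), this holds for all $B$ and all $\omega_0\ne\omega_1$.*

*Proof* Put $K_\ell(\xi):=\overline{\hat g(\xi)}\,\hat g(\xi-\ell)$. For $\theta=(\xi_1,\xi_2,\ell)\in\mathbb R^3$, define

$$r(\theta,\omega):=\big(K_\ell(\xi_1-\omega),\ K_\ell[\xi_1-\omega,\xi_2-\omega]\big)\in\mathbb C^2 .$$

The square brackets denote the divided difference, read as the derivative if $\xi_1=\xi_2$. The function $r$ is smooth in all its variables.

*Reduction to three parameters.* Suppose that a non-empty set $\Omega$ does not suffice for $(g,B)$. We show that there are $\theta$ and $a\in\mathbb C^2\setminus\{0\}$ with

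$$a\cdot r(\theta,\omega)=0\quad(\omega\in\Omega),\qquad \xi_j,\ \xi_j-\ell\in[-3B,3B]\quad(j=1,2). \tag{16}$$

Let $f_1\not\sim f_2$ have the same samples. By Lemma 4, the zeros of $\hat g$ are isolated, so $T_\omega$ is injective. It follows that $f_1$ and $f_2$ are linearly independent.

Apply Proposition 6 and expand the non-zero kernel $H(z_n+s,z_n+t)$ in the tensor product of the two bases. Divide by the norm of the $2\times2$ coefficient matrix. Along a subsequence, the normalised kernels converge pointwise to a non-zero element of some space $\mathcal E(\xi_1,\xi_2)\otimes\mathcal E(\xi_1',\xi_2')$.

Since $|k_\omega(t)|\le\|g\|_We^{-2V(|t|)}$ and $V$ is subadditive, dominated convergence shows that the limit satisfies (2) for all real $z$.

The elements of the tensor product with this property form a non-zero space invariant under $\partial_s+\partial_t$. Choose an eigenvector in it. The eigenvalue is $2\pi i\ell$ with $\ell$ real, so the eigenvector has the form

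$$e^{2\pi i\ell t}P(s-t),\qquad 0\ne P\in\mathcal E(\xi_1,\xi_2).$$

Every frequency $\xi$ occurring in $P$ satisfies $\ell-\xi\in\{\xi_1',\xi_2'\}$. If only one frequency occurs, we rename it $\xi_1=\xi_2$. Now (16) follows from the identity

$$\iint e^{2\pi i\ell t}e^{2\pi i\xi(s-t)}k_\omega(s)\overline{k_\omega(t)}\,ds\,dt=K_\ell(\xi-\omega)$$

and its derivative in $\xi$.

*Two bins.* Write $G_j:=K_\ell(\cdot-\omega_j)$. On the interval where $\xi$ and $\xi-\ell$ both lie in $[-3B,3B]$, neither $G_j$ vanishes, and

$$\log|G_1/G_0|(\xi)=\Lambda(\xi)+\Lambda(\xi-\ell)$$

has no critical point. Hence

$$\det\big(r(\theta,\omega_0),r(\theta,\omega_1)\big)=G_0(\xi_1)G_0(\xi_2)\,(G_1/G_0)[\xi_1,\xi_2]\ne0,$$

which contradicts (16).

*Five bins.* Each $K_\ell$ is a non-zero element of $\mathcal A\cap L^1(\mathbb R)$. Taking Fourier transforms shows that two distinct translates of $K_\ell$ are linearly independent, as are $K_\ell$ and $K_\ell'$. By Lemma 4, for $a\ne0$ the function $a\cdot r(\theta,\cdot)$ has only zeros of finite order.

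Suppose that (16) holds for $\Omega=\{\omega_0,\dots,\omega_4\}$. If some $r(\theta,\omega_i)$ is non-zero, then all five bins are zeros of finite order of $\det(r(\theta,\omega_i),r(\theta,\cdot))$. Otherwise they are zeros of finite order of $K_\ell(\xi_1-\cdot)$. In either case they are zeros of finite order of $\Phi(\vartheta,\cdot)$ for some $\vartheta\in\mathbb R^4$, where $\Phi$ is one of two fixed smooth functions on $\mathbb R^4\times\mathbb R$.

For each $j$, we can therefore choose $\Psi_j$ among the real and imaginary parts of the functions $\partial_\omega^n\Phi$ such that

$$\Psi_j(\vartheta,\omega_j)=0,\qquad \partial_\omega\Psi_j(\vartheta,\omega_j)\ne0 .$$

For each of the countably many choices of $(\Psi_0,\dots,\Psi_4)$, these conditions define a four-dimensional submanifold of $\mathbb R^4\times\mathbb R^5$. Its projection to $\mathbb R^5$ is a null set. The union of these null sets does not depend on $B$. □

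### 3.2 Non-uniqueness when the integral converges

We shall find a non-constant real function $\alpha$ and a signal $h\neq0$ such that $h,\alpha h\in\mathrm{PW}^2_B$ and

$$T_\omega(\alpha h)=\alpha\,T_\omega h,\qquad\omega\in\Omega. \tag{17}$$

The signals $(1\pm i\alpha)h$ then have the same magnitudes in these bins.

To remove an error in (17), we add copies of it to $h$ at the distant times $N_k$. There $\alpha$ is almost constant, so the copies create almost no new error locally. The echoes in the window carry them back to the origin, where they cancel the old error. The echoes also carry the old signal to $-N_k$, which does little harm because $\alpha$ repeats itself there.

**Theorem 11** (Main result, second part; cf. Theorem 2(b)) *Let $W$ be a weight with $I(W)<\infty$, and let $g$ be a window from Lemma 8. Let $B>0$ and let $\Omega\subset\mathbb R$ be finite. Then the set of $f_1\in\mathrm{PW}^2_B$ for which some $f_2\in\mathrm{PW}^2_B$ satisfies*

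$$f_2\not\sim f_1,\qquad |\mathcal V_gf_1|=|\mathcal V_gf_2|\ \text{ on }\mathbb R\times\Omega,$$

*is dense in $\mathrm{PW}^2_B$.*

*Proof* Write $\Omega=\{\omega_1,\dots,\omega_J\}$, and take $L$, $c_k$ and $\mu$ from Lemmas 7 and 8. Fix a non-zero Schwartz function $f_0$ with spectrum in $(-B,B)$. Such functions are dense in $\mathrm{PW}^2_B$. Put

$$d_k:=3(2q)^{4L}w_k .$$

Below, $n_0$ is any integer that is large enough in terms of $g$, $\Omega$, $B$ and $f_0$.

*Step 1: the iteration.* Call $n\in n_0+2L\mathbb N_0$ a *block start*, and call $\{n+1,\dots,n+2L\}$ its *block*. Set $\sigma_k:=1$ on the first half of each block and $\sigma_k:=0$ on the second half. Take $\alpha_k$ and $\alpha$ from Lemma 9. Then $\alpha$ is real, continuous and non-constant.

Lemma 7 provides row vectors $\beta_k\in\mathbb C^{1\times J}$ such that, for every block start $n$,

$$\sum_{k=n+1}^{n+L}\epsilon_kc_k\beta_k=-\mathrm{Id},\qquad \sum_{k=n+L+1}^{n+2L}\epsilon_kc_k\beta_k=\mathrm{Id}. \tag{18}$$

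By (11), for $k$ in the block of $n$ they satisfy

$$|\beta_k|\le q^k/\epsilon_k\le e^{3w_k}\le e^{d_{n-2L}}. \tag{19}$$

Consider the trilinear expression

$$\mathcal C(\nu,p,h)(x):=\int\big(p(x+t)-p(x)\big)h(x+t)\,d\nu(t),$$

and let $\mu_k$ be the restriction of $\mu$ to $[-N_k,N_k]$. Starting from $h_{n_0}:=f_0\Pi_{n_0}$ and $E_{n_0}:=0$, define, for $k$ in the block of $n$,

$$b_k:=\beta_kE_n,\qquad h_k:=h_{k-1}+b_k(\cdot-N_k),\qquad E_k:=\mathcal C(\mu_k,\alpha_k,h_k).$$

Multiplication by a polynomial does not enlarge the spectrum of a Schwartz function, and neither does convolution with a compactly supported measure. Hence $b_k$, $h_k$, $\alpha_kh_k$ and the components of $E_k$ are Schwartz functions with spectrum in $[-B,B]$.

*Step 2: localisation.* Put $\|h\|_{R,m}:=\int|h(x)|(R+|x|)^m\,dx$. Let $n$ be a block start and $n\le k\le n+2L$. We claim that, for $h=h_k$ and for $h=b_l$ with $l$ in the block of $n$,

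$$\|h\|_{N_k,m}\le e^{d_{k+1}}(6N_k)^m,\qquad0\le m\le5d_{k+1}. \tag{20}$$

First, $\|h(\cdot+t)\|_{R,m}\le\|h\|_{R+|t|,m}$. If $\nu$ is supported in $[-N_k,N_k]$ and has total variation $\|\nu\|$, then (13) gives

$$\|\mathcal C(\nu,\alpha_k,h)\|_{R,m}\le2\|\nu\|(3/N_k)^{5d_k}\|h\|_{R+N_k,\,m+5d_k},\qquad R\ge N_k. \tag{21}$$

Apply this to $E_n$ and use (19). Since $3^5e<4^5$, we have $1+4L\|\mu\|e^{d_n}3^{5d_n}\le4^{5d_n}$ for large $n_0$. Each function $h$ in the claim therefore satisfies

$$\|h\|_{R,m}\le(4/N_n)^{5d_n}\|h_n\|_{R+N_k+N_n,\,m+5d_n},\qquad R\ge N_n .$$

Iterate this inequality through all block starts $s\le n$, beginning with $R=N_k$. The final radius is at most $2N_k+2\sum_sN_s\le5N_k$. The final exponent is

$$m':=m+5\sum_sd_s\le10d_{k+1}\le m_k.$$

Since $(5N_k+|x|)|\operatorname{sinc}(x/N_k)|\le6N_k$, we have $\|h_{n_0}\|_{5N_k,m'}\le\|f_0\|_1(6N_k)^{m'}$. Consequently,

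$$\|h\|_{N_k,m}\le\|f_0\|_1(6N_k)^m\prod_s(24N_k/N_s)^{5d_s}.$$

By (11), the logarithm of the product is at most

$$5d_{k+1}\sum_{i\ge0}q^{-(i+1)/2}\log(48q^i)\le d_{k+1}/2.$$

Also $\|f_0\|_1\le e^{d_{k+1}/2}$ for large $n_0$. This proves (20).

Now let $k$ lie in the block of $n$, and let $h$ be $h_{k-1}$ or any $b_l$ from that block. With $Y:=(N_{k-1}+|x|)/N_k$, we have

$$\rho_k(x+t)\le1600^{d_k}(Y^{d_k}+Y^{5d_k}),\qquad |t|\le N_{k-1}.$$

Applying (20) at the index $k-1$ gives

$$\int\rho_k(x+t)|h(x)|\,dx\le2\Big(\frac{1600\cdot12\,e}q\Big)^{d_k}\le e^{-3d_k},\qquad|t|\le N_{k-1}. \tag{22}$$

*Step 3: cancellation of the error.* Let $k$ lie in the block of $n$. Write $\tilde b_k:=b_k(\cdot-N_k)$ and

$$\mu_k=\mu_{k-1}+\epsilon_kc_k\delta_{N_k}+\nu_k,$$

where $\nu_k$ is the restriction of $\kappa(t)\,dt$ to $N_{k-1}<|t|\le N_k$.

In this step, $\approx$ denotes equality up to a function of $L^1$-norm at most $Ce^{-3d_n}$, with $C$ depending only on $L$ and $\|\mu\|$. The function $E_k$ is the sum of five terms. We estimate the first four using (14) and (22).

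(i) Replacing $\alpha_k$ by $\alpha_{k-1}$ gives $\mathcal C(\mu_{k-1},\alpha_k,h_{k-1})\approx E_{k-1}$.

(ii) Adding a constant to $\alpha_k$ does not change $\mathcal C$, so

$$\mathcal C(\mu_{k-1},\alpha_k,\tilde b_k)=\mathcal C(\mu_{k-1},\alpha_k-\sigma_k,\tilde b_k)\approx0.$$

(iii) Since $|\alpha_k(x)-\alpha_k(x-N_k)|\le2\rho_k(x)$, we have $\mathcal C(\epsilon_kc_k\delta_{N_k},\alpha_k,h_{k-1})\approx0$.

(iv) Since $|\alpha_k-\alpha_n|\le\sum_{l=n+1}^k\rho_l$,

$$\mathcal C(\epsilon_kc_k\delta_{N_k},\alpha_k,\tilde b_k)=\epsilon_kc_k\big(\alpha_k(\cdot+N_k)-\alpha_k\big)b_k\approx(\sigma_k-\alpha_n)\,\epsilon_kc_k\beta_kE_n .$$

(v) By (21), (20) and (12),

$$\|\mathcal C(\nu_k,\alpha_k,h_k)\|_1\le2\|\nu_k\|\,36^{5d_k}e^{d_{k+1}}\le e^{-3d_k}.$$

Summing over the block and using (18), we obtain

$$E_{n+2L}\approx E_n+\sum_{k=n+1}^{n+2L}(\sigma_k-\alpha_n)\,\epsilon_kc_k\beta_kE_n=E_n-(1-\alpha_n)E_n-\alpha_nE_n=0 .$$

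For large $n_0$, it follows that $\|E_n\|_1\le e^{-2d_{n-2L}}$ at every block start. By (19),

$$\|b_k\|_1\le e^{-d_{n-2L}}\quad\text{for $k$ in the block of $n$}. \tag{23}$$

*Step 4: passage to the limit.* We have

$$\alpha_kh_k-\alpha_{k-1}h_{k-1}=(\alpha_k-\alpha_{k-1})h_{k-1}+(\alpha_k-\sigma_k)\tilde b_k+\sigma_k\tilde b_k .$$

By (14), (22) and (23), the increments of both $h_k$ and $\alpha_kh_k$ are summable in $L^1$. The sums of their norms tend to zero as $n_0\to\infty$.

A function $F$ with spectrum in $[-B,B]$ satisfies $\|F\|_\infty\le2B\|F\|_1$. Both sequences therefore converge uniformly and in $L^2$, with limits $h\in\mathrm{PW}^2_B$ and $\alpha h\in\mathrm{PW}^2_B$. Moreover, $h\to f_0$ and $\alpha h\to0$ in $L^2$ as $n_0\to\infty$. In particular, $h\ne0$ for large $n_0$.

Fix such an $n_0$. Along the block starts,

$$E_n(x)=\int(\alpha_nh_n)(x+t)\,d\mu_n(t)-\alpha_n(x)\int h_n(x+t)\,d\mu_n(t)$$

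tends to zero uniformly, while $\mu_n\to\mu$ in total variation. By Lemma 8, the limit is (17).

The signals $f_1:=(1+i\alpha)h$ and $f_2:=(1-i\alpha)h$ thus satisfy

$$|T_\omega f_1|=\sqrt{1+\alpha^2}\,|T_\omega h|=|T_\omega f_2|\quad\text{on }\mathbb R,\qquad\omega\in\Omega .$$

If $f_1\sim f_2$, then $(1+i\alpha)/(1-i\alpha)$ would be constant away from the isolated zeros of $h$. By continuity, $\alpha$ would be constant, which it is not. Finally, $f_1\to f_0$ in $L^2$ as $n_0\to\infty$, which proves density. □

*Proof of Theorem 2 and Corollary 3* Theorem 2 follows from Theorem 10, Lemma 8 and Theorem 11. Its part (b) shows that statements 2 and 3 of the corollary both fail if $I(W)<\infty$.

If $I(W)=\infty$, then part (a) gives statement 2. The Gaussian satisfies the hypothesis in part 2 of Theorem 10. That hypothesis persists under small $C^1$ perturbations of $\hat g$, and $\|\hat g-\hat\phi\|_{C^1}\le C\|g-\phi\|_W$. This gives statement 3. □

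*Remark 1* The proof of Theorem 11 uses the Gaussian only through (12), so $\phi$ may be replaced by any function in $C_c^\infty(\mathbb R)$. The windows for which no finite set of bins suffices at any bandwidth are therefore dense in the Schwartz space.

*Remark 2* Since $|\mathcal V_gf(x,\omega)|=|\mathcal V_{\hat g}\hat f(\omega,-x)|$, the results also describe one-dimensional ptychography, with a compactly supported object $\hat f$, a probe $\hat g$ and one diffraction pattern for each bin. Taking $W(t)=t^{1/s}$ with $s>1$ yields probes of Gevrey order $s$, arbitrarily close to the Gaussian, for which no finite scan determines all objects supported in a given interval.
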